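# The price of lateness: When the encoder must learn the side-information in fixed-delay lossless source-coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-delay lossless source coding, an encoder that sees the decoder's side-information can attain a far larger error exponent than one that does not. This paper asks *when* the encoder has to see it. Each side-information symbol reaches the encoder only $m$ time steps before the deadline of the corresponding source symbol. Sources are iid on finite alphabets.

At every rate above both $H(X|Y)$ and $\frac12\log|\mathcal X|$, a notice $m$ that does not grow with the deadline brings the exponent arbitrarily close to that of the fully informed encoder. In contrast, for one-time-padded sources, side-information that comes one step after the deadline cannot lift the exponent above the block-coding bound. When the side-information is equally late at the decoder, the exponent with sublinear notice is found exactly, for every source and all rates above $H(X|Y)$ but at most one.

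When only the encoder's copy is late, there is a threshold. Consider rates just above $H(X|Y)$, for sources with $\mathrm{Var}(\log P(X|Y))>0$ and a side-information letter compatible with every source letter. Bounded notice suffices if $I(X;Y)<H(X|Y)$. If $I(X;Y)>H(X|Y)$, sublinear notice gives an exponent only quadratic in the excess rate, and the notice needed to match the informed encoder is determined to first order.

## I. Introduction

Slepian and Wolf [1] proved that an encoder needs no access to the decoder's side-information to compress down to the conditional entropy. Near that limit, the block error exponent does not depend on such access either [2], [3]. Chang and Sahai [4] found that streaming is different. If symbols arrive one at a time and each is due $\Delta$ steps later, an informed encoder attains the *uncertainty-focusing bound*, which generically grows linearly in the excess rate. For symmetric sources, such as encrypted data, an ignorant encoder is held to the block exponent, which grows quadratically. They called this gap the price of ignorance.

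Their informed encoder sees $Y_j$ as soon as it sees $X_j$, and their ignorant encoder never does. But $X_j$ spends $\Delta$ steps in the system. At what point in that interval must the encoder learn $Y_j$? The question arises if the side-information travels back over a slow link, or if a key is released to a compressor as late as possible.

Suppose $Y_j$ reaches the encoder $m$ steps before $X_j$ is due. We call $m$ the *notice*. The known results offer two strategies. The encoder can wait for $Y_j$, which scales the focusing bound by $m/\Delta$, or it can disregard $Y_j$. For $m=o(\Delta)$, neither improves on ignorance.

Here we show that short notice is often as good as full knowledge. The encoder sends hash bits in advance, at slightly less than the rate $R$ of the bit-pipe, and completes each description once the side-information arrives. Long queues are caused by blocks that need more than $R$ bits per symbol, and for those blocks no advance bit is wasted. The remaining danger is a short burst that needs more than $2R$ bits per symbol, since $R$ can be sent in advance and $R$ just in time. If $2R>\log|\mathcal X|$, there is no such burst.

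A decoder that has its own side-information on time might hope to survive such bursts through a long code. Our main converse limits this protection at rates near $H(X|Y)$, for sources in which some side-information letter is compatible with every source letter. This gives the threshold $H(X)=2H(X|Y)$, that is, $I(X;Y)=H(X|Y)$.

We know of no earlier treatment of a lag comparable to the deadline in this problem. The streaming codes of [5], [6] use ignorant encoders. The focusing bound originates in channel coding with feedback [7], where [8] allows a feedback lag that is small relative to the deadline. Simeone and Permuter [9] study rate-distortion tradeoffs when the side-information is late at the decoder. The closest model is the block caching problem of Wang, Lim and Gastpar [10], in which one message is formed before $Y$ is known and one after. They show that the split costs no sum rate when $X$ is to be recovered, but they do not consider deadlines or exponents.

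Several tools are borrowed. A hash followed by a short informed correction appears in Muchnik's theorem [11], and type-dependent binning rates are studied in [12]. The queueing analysis combines buffer-overflow bounds [13] with earliest-deadline-first scheduling [14]. The converses use a change of measure as in [15], [7], [4]. One also uses the principle that a nearly optimal code gives little extrinsic information once the channel is slightly degraded [16].

Section II states the results, and Section III applies them to the encrypted source of [4]. Section IV gives the code and the converse for a late decoder. Section V gives the converses for a decoder that is on time, and Section VI lists what remains open.

## II. Notation, problem setup and main results

The pairs $(X_j,Y_j)$ are iid on a finite set $\mathcal X\times\mathcal Y$, with law $P(x,y)=p(x)W(y|x)$ and $p(x)>0$ for all $x$. Logarithms are in base 2.

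The letter $Q$ always denotes a joint law whose support lies in that of $P$. Its $X$-marginal is $q$, and its conditional entropy of $X$ given $Y$ is $h_Q$. Put
$$h=h_P,\qquad \bar h=\max\{h_Q: q=p\},\qquad v=(\ln 2)\,\mathrm{Var}(\log P(X|Y)).$$
Throughout, $R>h$, and an infimum over the empty set is $+\infty$.

A *common letter* is a $y_0$ with $W(y_0|x)>0$ for all $x$. Every source of full support has one, as does side-information produced by an erasure channel. With a common letter, $\bar h=H(X)$.

**Definition 1.** A code with rate $R$, delay $\Delta$ and lag $L\ge0$ emits a stream of bits. The first $\lfloor tR\rfloor$ of them, written $B(t)$, are a function of $(X_1^t,Y_1^{t-L})$. The estimate $\hat X_j$ is a function of $B(j+\Delta)$ and $Y_1^{j+\Delta}$. The *notice* is $m=\Delta-L$. The decoder is *late* if it suffers the same lag as the encoder, so that $\hat X_j$ depends only on $B(j+\Delta)$ and $Y_1^{j+m}$.

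Common randomness independent of the source is allowed, although the code constructed here does not use it.

**Definition 2.** A family of codes, one for each large $\Delta$, has exponent
$$\liminf_{\Delta\to\infty}-\frac1\Delta\log\sup_j\Pr(\hat X_j\ne X_j).$$
For $\mu\in[0,1]$, let $E(R,\mu)$ be the supremum of the exponents of rate-$R$ families with $m\ge0$ and $m/\Delta\to\mu$. Define $E_{\rm late}(R,\mu)$ in the same way with late decoders, and $E_-(R)$ with families having $m<0$.

### A. Review of the informed and ignorant cases

Let $E_0(\rho)=\log\sum_y\big(\sum_xP(x,y)^{1/(1+\rho)}\big)^{1+\rho}$. By [4, Theorem 2], the optimal exponent for $L=0$ is the focusing bound
$$E_{ei}(R)=\inf_{Q:\,h_Q>R}\frac{R\,D(Q\|P)}{h_Q-R},\tag{1}$$
which equals $E_0(\rho)$ at $R=E_0(\rho)/\rho$. Its converse is a reduction to block coding and is unaffected by common randomness.

By [5, Theorem 4], an encoder that never sees $Y$ achieves $E_r(R)=\max_{0\le\rho\le1}[\rho R-E_0(\rho)]$. Extra notice can be ignored, so $E(R,\mu)$ is nondecreasing in $\mu$, and
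$$E_r(R)\le E_-(R)\le E(R,\mu)\le E_{ei}(R),\qquad E_{\rm late}(R,\mu)\le E(R,\mu).\tag{2}$$
The block-coding upper bound $E_b(R)=\sup_{\rho\ge0}[\rho R-E_0(\rho)]$ equals $E_r(R)$ for $R\le E_0'(1)$.

We have $E_0(\rho)=h\rho+v\rho^2/2+O(\rho^3)$. So if $v>0$, then as $\epsilon\downarrow0$,
$$E_{ei}(h+\epsilon)\sim\frac{2h\epsilon}{v},\qquad E_r(h+\epsilon)\sim\frac{\epsilon^2}{2v}.\tag{3}$$

### B. Main results

The effect of bursts is measured by the *catch-up exponent*
$$E_c(R,\mu)=\inf_{Q:\,h_Q>2R}\frac{R\,[D(q\|p)+\mu D(Q\|P)]}{h_Q-2R}.\tag{4}$$

**Theorem 1.** For every source, every $R>h$ and every $\mu\in(0,1]$,
$$E_{\rm late}(R,\mu)\ge\min\{E_{ei}(R),E_c(R,\mu)\}.$$
If $2R\ne\bar h$, then
$$E_{\rm late}(R,0)=\min\{E_{ei}(R),E_c(R,0)\},\tag{5}$$
and every smaller exponent is achieved with a notice that does not depend on $\Delta$.

With a common letter, the largest $h_Q$ for a given $q$ is $H(q)$. Then (5) reads $\min\{E_{ei}(R),\frac12E_s(2R)\}$, where $E_s$ is expression (1) for $X$ without side-information.

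**Corollary 1.** For every source and every $R>h$:

(a) If $2R>\log|\mathcal X|$, then $E(R,0)=E_{ei}(R)$, and every smaller exponent is achieved with bounded notice.

(b) Otherwise, $E(R,\mu)=E_{ei}(R)$ whenever $\mu>0$ and the relative lag $1-\mu$ is at most $R/(\log|\mathcal X|-R)$.

*Proof.* In (a), the infimum (4) is over the empty set and $2R>\bar h$. In (b), $(h_Q-2R)/(h_Q-R)\le\mu$ whenever $2R<h_Q\le\log|\mathcal X|$, so $E_c(R,\mu)\ge E_{ei}(R)$. Apply Theorem 1 and (2). ∎

The next bound holds even when the decoder is on time.

**Theorem 2.** Suppose there is a common letter $y_0$, and let
$$\chi=(\log e)\sum_xp(x)\Big(\frac1{W(y_0|x)}-1\Big).$$
Let $\theta\in(0,1]$, and let $Q$ satisfy $q=p$ and $g:=h_Q-h-R-(R-h)/\theta>0$. Then for all $\mu\in[0,1]$,
$$E(R,\mu)\le\chi\theta^2+\frac{\mu R\,D(Q\|P)}{g}.\tag{6}$$

Near the conditional entropy, these bounds meet.

**Theorem 3.** Suppose there is a common letter and $v>0$. Let $R=h+\epsilon$ with $\epsilon\downarrow0$.

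(a) If $I(X;Y)<h$, then for all small $\epsilon$ we have $E(R,0)=E_{ei}(R)$, and every smaller exponent is achieved with bounded notice.

(b) If $I(X;Y)>h$, then $E(R,0)=\Theta(\epsilon^2)$.

(c) If $I(X;Y)>h$, then
$$T=\inf_{Q:\,q=p,\ h_Q>2h}\frac{h\,D(Q\|P)}{h_Q-2h}$$
is positive and finite. For any $\mu=\mu(\epsilon)\in(0,1]$ with $\mu/\epsilon^2\to\infty$,
$$E(R,\mu)\sim\min\Big\{\frac{2h\epsilon}{v},\,T\mu\Big\}.$$
The critical notice $\mu^*=\inf\{\mu:E(R,\mu)=E_{ei}(R)\}$ satisfies $\mu^*\sim 2h\epsilon/(vT)$.

The last result concerns side-information that reaches the encoder after the deadline.

**Theorem 4.** For every source,
$$E_-(R)\le\inf\{D(Q\|P):q=p,\ h_Q>R\}.$$

Suppose $Y$ is uniform and $X=Y\oplus S$, with $S$ independent of $Y$. For $R$ below the logarithm of the support size of $S$, this infimum is $E_b(R)$ [4, proof of Corollary 1]. At higher rates, $E_b(R)$ is infinite except possibly at that single endpoint, which we exclude. So for these sources the block-coding bound survives a lag of $\Delta+1$.

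## III. Application and numeric example

### A. Releasing a key at the last moment: asymptotic results

In the encrypt-then-compress system studied in [4], a plaintext $S$ is padded with a uniform key $Y$, and the compressor sees $X=S\oplus Y$. Suppose the key is released to the compressor with lag $L$. Everything the compressor has seen before time $j+L$ is independent of $S_j$, so it learns each plaintext symbol only $m$ steps before that symbol is due. Its output can be hidden from an eavesdropper with a second pad.

The example in [4] has $S\sim(0.65,0.175,0.175)$ and $R=3/2$. Here $2R>\log3$ and $R<E_0'(1)\approx1.509$. Corollary 1, Theorem 4 and (2) give
$$E(R,0)=E_{ei}(R)\approx3.86,\qquad E_-(R)=\tfrac12\log\tfrac1{0.91}\approx0.068.$$
The price of ignorance is a factor of about 57, and almost all of it is decided within a bounded number of steps of the deadline.

For a binary plaintext with $\Pr(S=1)=\beta\in(0,\frac12)$, the threshold of Theorem 3 is at $H(S)=\frac12$, or $\beta\approx0.11$. Above it, bounded notice suffices at every rate $R>h$. Below it, sublinear notice leaves the exponent quadratic near $h$.

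### B. A nonasymptotic example

Return to the ternary source. Cut time into frames of 10 symbols and 15 bits, and fix an integer $d\ge2$.

- The first five symbols of frame $k$ wait for the key. Their plaintexts are coded with the words $0,10,11$ and sent at the start of frame $k+d$. This takes $5+Z_k$ bits, with $Z_k\sim\mathrm{Binomial}(5,0.35)$.
- The last five ciphertext symbols are written in 8 bits without the key. From frame $k+1$ on, they wait in a FIFO queue that gets all the remaining bits.

This code has $\Delta=10d+9$ and $L=10d-4$, so $m=13$. The backlog after frame $f$ is zero for $f\le d$, and then obeys $G_f=(G_{f-1}+Z_{f-d}-2)^+$. Frame $k$ can miss its deadline only if $G_{k+d}>8(d-1)$. Since $\mathbb E\,1.5^{Z_k-2}=1.175^5/2.25<1$, Kingman's martingale inequality [17] gives
$$\Pr(\hat X_j\ne X_j)\le1.5^{-8(d-1)}.$$

The exponent of this bound is about $0.47$, nearly seven times that of the best ignorant code. The error probability is below $10^{-6}$ at $\Delta=69$, with the key withheld for 56 steps. For that error probability, [4] reports a delay of about 303 for sequential random binning and about 40 for a simple informed code.

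## IV. Side-information that is late at both ends

This section proves Theorem 1.

### A. Achievability

Fix $0<E<\min\{E_{ei}(R),E_c(R,\mu)\}$ and put $\rho=E/R$. There is a $\delta\in(0,R)$ such that every $Q$ satisfies
$$h_Q\le R-2\delta+\frac{D(Q\|P)}\rho,\qquad h_Q\le2R-2\delta+\frac{D(q\|p)+\mu D(Q\|P)}\rho.\tag{7}$$
By compactness, it is enough to check strict inequality at $\delta=0$.

- The first inequality follows from (1) if $h_Q>R$. Otherwise equality would need $Q=P$ and $h=R$.
- The second follows from (4) if $h_Q>2R$. Otherwise equality would need $h_Q=2R$, $q=p$ and $\mu D(Q\|P)=0$. This is impossible for $\mu>0$. For $\mu=0$, positivity of $E_c(R,0)$ forces $\bar h\le2R$, so the hypothesis gives $\bar h<2R$ and it is again impossible.

**1) Two words per block.** Put $c(q)=R-\delta+D(q\|p)/\rho$, which is positive and bounded.

**Lemma 1.** There is a constant $C$ with the following property. For every block length $N$ and every type $q$, there is a map $f_q$ from the sequences of type $q$ to $\{0,1\}^{\lceil Nc(q)\rceil}$ such that, for every $\mathbf y\in\mathcal Y^N$, every joint type $Q$ with marginal $q$, and every string $w$,
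$$\big|\{\mathbf x:(\mathbf x,\mathbf y)\text{ has type }Q,\ f_q(\mathbf x)=w\}\big|\le CN\,2^{N(h_Q-c(q))^+}.\tag{8}$$

*Proof.* See Appendix A.

Block $k$ consists of positions $(k-1)N+1,\dots,kN$. Let its contents $(\mathbf x,\mathbf y)$ have joint type $Q_k$, with marginal $q_k$. The block produces two words.

- The *advance word* is released at time $kN$. It lists $q_k$ and then $f_{q_k}(\mathbf x)$.
- The *completion word* is released at time $kN+L$. It lists $Q_k$ and then the rank of $\mathbf x$ in the set (8), in a field whose length is set by the right side of (8).

Types are written in fixed-length fields, so both words are self-delimiting. Together with $\mathbf y$, they determine $\mathbf x$ without error. Their lengths $a_k,u_k$ satisfy
$$a_k\le N(c(q_k)+\gamma),\qquad u_k\le N\big((h_{Q_k}-c(q_k))^++\gamma\big),$$
where $\gamma=O(N^{-1}\log N)$ is also chosen so that there are at most $2^{N\gamma}$ joint types.

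Put $D_k=D(Q_k\|P)$. By (7) and $D(q_k\|p)\le D_k$,
$$a_k+u_k\le N(R-\delta+D_k/\rho+2\gamma),\tag{9}$$
$$u_k\le N(D_k/\rho+\gamma),\tag{10}$$
$$u_k\le N(R-\delta+\mu D_k/\rho+\gamma).\tag{11}$$
Each type $Q$ has probability at most $2^{-ND(Q\|P)}$, so
$$\mathbb E\,2^{ND_k}\le2^{N\gamma}.\tag{12}$$
Fix $N$ so large that $(2\rho+1)\gamma<\rho\delta$, and assume $m\ge2N+1/R$.

**2) The schedule.** Each outgoing bit is taken from the unfinished released word with the smallest block index, the advance word first in case of a tie. If there is no such word, a filler bit is sent. Release times are fixed and words are self-delimiting, so the decoder can tell by induction which word each bit belongs to.

Let $d_k=(k-1)N+\Delta$. Both words of block $k$ are released by time $d_k$. If both are finished by then, even a late decoder recovers every symbol of the block on time, because $m\ge N$.

Suppose they are not. Let $t_0\le d_k$ be the latest time such that no released word of index at most $k$ is unfinished at the end of step $t_0-1$. All bits sent in steps $t_0,\dots,d_k$ then belong to words of index at most $k$ released at or after $t_0$. These words therefore have total length above $R(d_k-t_0)-1$. There are two cases.

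*Case $t_0\le kN$.* Define $n\ge1$ by $(k-n)N<t_0\le(k-n+1)N$. With $\ell=\lceil L/N\rceil$, and $u_i=0$ for $i\le0$, we get
$$\sum_{i=k-n+1}^k(a_i+u_i)+\sum_{i=k-n+1-\ell}^{k-n}u_i>R\big((n-2)N+\Delta\big)-1.\tag{13}$$

*Case $t_0>kN$.* Only completion words are involved, and one of them is released at $t_0$. So $t_0=(k-n+1)N+L$ for some $n\ge1$, and
$$\sum_{i=k-n+1}^ku_i>R\big((n-2)N+m\big)-1.\tag{14}$$

**3) The probability of a missed deadline.** Blocks are independent. By (9), (10), (12) and Chernoff's bound with parameter $\rho$, the event (13) has probability at most
$$2^{\rho(2NR+1)}\;2^{-nN[\rho\delta-(2\rho+1)\gamma]}\;2^{\ell N(\rho+1)\gamma}\;2^{-\rho R\Delta}.$$
Since $\ell N\le\Delta+N$, the sum over $n$ is at most $C_1 2^{-\Delta[E-(\rho+1)\gamma]}$, where $C_1$ does not depend on $k$ or $\Delta$.

If $\mu=0$, then (11) gives $u_i\le NR$. The event (14) is then impossible, because $m\ge2N+1/R$.

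If $\mu>0$, use the parameter $\sigma=\rho/\mu\ge\rho$. By (11) and (12),
$$\mathbb E\,2^{\sigma u_i}\le2^{N[\sigma R-\sigma\delta+(\sigma+1)\gamma]},$$
and $(\sigma+1)\gamma<\sigma\delta$. The probabilities of (14) thus sum to at most $C_22^{-\sigma Rm}=C_22^{-Em/\mu}$, where $m/\mu\sim\Delta$ and $C_2$ does not depend on $k$ or $\Delta$.

In both cases the exponent is at least $E-(\rho+1)\gamma$, which approaches $E$ for large $N$. For $\mu=0$, the constant notice $m=\lceil2N+1/R\rceil$ is enough. ∎

### B. Converse

In all the converses, information quantities are conditioned on the common randomness.

Consider a family with exponent $E>0$. Fix $E'\in[0,E)$ and a finite set of joint laws that includes $P$. Call a law for the source *cheap* if the pairs are independent, with laws $Q_i$ from this set, and $\sum_iD(Q_i\|P)\le E'\Delta$.

**Lemma 2.** As $\Delta\to\infty$, $H(X_j|\hat X_j)\to0$ uniformly over $j$ and over cheap laws.

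*Proof.* See Appendix B.

The next lemma says how much must have been sent about a burst before the encoder sees any of its side-information.

**Lemma 3.** Let $m\ge0$ and $J=\{r+1,\dots,r+n\}$, where $n=\lfloor\nu\Delta\rfloor$ for a fixed $\nu>0$. Let $F$ be the $\Delta$ positions after $J$, or the $m$ positions after $J$ if the decoder is late. Put $O=(B(r+L),Y_1^r,Y_F)$. Under any cheap law that equals $Q$ on $J$,
$$I(X_J;O)\ge n(h_Q-R)-Rm-o(\Delta),\tag{15}$$
uniformly in $r$. The left side is unchanged if the channel from $X_J$ to $Y_J$ is replaced by any other.

*Proof.* The estimates of $X_J$ are functions of $O$, $Y_J$, and the at most $R(n+m)+1$ bits sent in steps $r+L+1,\dots,r+n+\Delta$. By Lemma 2,
$$H(X_J|O,Y_J)\le R(n+m)+o(\Delta).$$
As $H(X_J|Y_J)=nh_Q$, the right side of (15) is a lower bound on $I(X_J;O|Y_J)$.

The bits $B(r+L)$ depend on the side-information only through $Y_1^r$. So the law of $(X_J,O)$ does not involve the channel on $J$, and $Y_J-X_J-O$ is a Markov chain. Hence
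$$I(X_J;O|Y_J)\le I(X_J,Y_J;O)=I(X_J;O).\qquad∎$$

Now let the decoder be late and $m=o(\Delta)$. Fix $Q$ with $h_Q>2R$, fix $\tau>R/(h_Q-2R)$, and suppose that $E>\tau D(q\|p)$. Choose an integer $K$ with
$$\tau D(q\|p)+\frac\tau K D(Q\|P)<E.$$
Put $n=\lfloor\tau\Delta/K\rfloor$, and divide the first $Kn$ positions into $K$ consecutive segments of length $n$.

Take as reference the law that is $q(x)W(y|x)$ on these segments and $P$ afterwards. Changing it to $Q$ on any one segment $J=\{r+1,\dots,r+n\}$ gives a cheap law and alters only the channel on $J$. So (15) holds for every segment under the reference law.

Put $B=B(Kn+\Delta)$. Since $H(Y_F)\le m\log|\mathcal Y|=o(\Delta)$ and different positions are independent,
$$n(h_Q-R)\le I(X_J,Y_J;B\,|\,X_1^r,Y_1^r)+o(\Delta).$$
Summing over the segments by the chain rule gives $Kn(h_Q-R)\le R(Kn+\Delta)+o(\Delta)$. Thus $\tau(h_Q-2R)\le R$, a contradiction.

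Hence $E\le\tau D(q\|p)$ for all such $Q$ and $\tau$, which means $E\le E_c(R,0)$. Together with (2), this proves (5). ∎

## V. Side-information that is late only at the encoder

A decoder that is on time sees $\Delta$ side-information symbols beyond the burst, and their entropy is no longer negligible. To prove Theorem 2, we degrade those symbols slightly. A code that still survives the burst must have sent much that the decoder would ordinarily have learned from $Y$. At rates near $h$, there is little room for such redundancy.

### A. Surviving a burst requires redundancy

Fix $\nu>\mu R/g$, and suppose that a family with $m/\Delta\to\mu$ has exponent $E>\chi\theta^2+\nu D(Q\|P)$. Put
$$n=\lfloor\nu\Delta\rfloor,\qquad t=n\Delta,\qquad J_k=\{(k-1)n+1,\dots,kn\}\quad(1\le k\le\Delta).$$

Run the encoder on the true source and put $B=B(t+\Delta)$. Independently of everything else, erase each $Y_i$ with probability $\theta$, and call the result $Z_i\in\mathcal Y\cup\{*\}$. Let $Y_i'$ be $Z_i$ with $*$ replaced by $y_0$. Then $(X_i,Y_i')$ has law
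$$P_\theta(x,y)=p(x)\big[(1-\theta)W(y|x)+\theta\,\mathbf 1\{y=y_0\}\big].$$
Bounding divergence by the chi-square distance gives $D(P_\theta\|P)\le\chi\theta^2$.

The law that is $Q$ on $J_k$, $P_\theta$ on the set $F$ of the next $\Delta$ positions, and $P$ elsewhere is therefore cheap. Put $r=(k-1)n$. Under that law, $(X_{J_k},O)$ has the same distribution that $(X_{J_k},B(r+L),Y_1^r,Y'_F)$ has in the present experiment. The last three entries are functions of
$$U_k=\big(B,\ Y_1^{(k-1)n},\ Z_{kn+1}^{t+\Delta}\big).$$
So (15) is a lower bound on $I(X_{J_k};U_k)$. Since $I(X_{J_k};U_k)\le I(Y_{J_k};U_k)+nh$, we obtain, uniformly in $k$,
$$I(Y_{J_k};U_k)\ge n(h_Q-h-R)-Rm-o(\Delta).\tag{16}$$

### B. The redundancy is limited

**Lemma 4.** $\displaystyle\theta\sum_{k=1}^\Delta I(Y_{J_k};U_k)\le I(B;Y_1^{t+\Delta}).$

*Proof.* See Appendix C.

The true law is cheap, so Lemma 2 gives
$$H(B|Y_1^{t+\Delta})\ge I(X_1^t;B|Y_1^{t+\Delta})=th-o(t).$$
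Also $H(B)\le R(t+\Delta)$ and $\Delta=o(t)$. Therefore
$$I(B;Y_1^{t+\Delta})\le t(R-h)+o(t).\tag{17}$$

### C. Completing the proof of Theorem 2

Combine (16), Lemma 4 and (17), divide by $\theta t$, and let $\Delta\to\infty$:
$$h_Q-h-R-\frac{\mu R}\nu\le\frac{R-h}\theta.$$
This says $g\le\mu R/\nu$, contrary to the choice of $\nu$. So $E\le\chi\theta^2+\nu D(Q\|P)$, and letting $\nu\downarrow\mu R/g$ gives (6). ∎

Theorem 3 follows from Theorems 1 and 2, as shown in Appendix D.

### D. Side-information that arrives after the deadline

To prove Theorem 4, we adapt the feed-forward argument of [4] by giving the encoder simulated side-information. Take a family with $m<0$ and exponent $E>D(Q\|P)$, where $q=p$. We must show that $h_Q\le R$.

Let $(X_i,\tilde Y_i)$ be iid with law $Q$. Put $Y_i=\phi(X_i,\xi_i)$, where the $\xi_i$ are iid, independent of $(X,\tilde Y)$, and such that $(X_i,Y_i)\sim P$. Run the encoder on $(X,Y)$.

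Because $L>\Delta$, the bits $B(j+\Delta)$ depend on $Y$ only through $Y_1^{j-1}$. They are thus also the encoder's output for the side-information $(Y_1^{j-1},\tilde Y_j^{j+\Delta})$, and this input has a cheap law for large $\Delta$. Moreover, $Y_1^{j-1}$ is a function of $X_1^{j-1}$ and $\xi$. With $t=\Delta^2$, Lemma 2 gives
$$H\big(X_j\,\big|\,X_1^{j-1},B(t+\Delta),\tilde Y_1^{t+\Delta},\xi\big)=o(1)$$
uniformly in $j\le t$. Summing over $j$,
$$th_Q=H(X_1^t|\tilde Y_1^{t+\Delta},\xi)\le R(t+\Delta)+o(t).$$
Hence $h_Q\le R$. ∎

## VI. Conclusions

An encoder can be ignorant of a symbol's side-information for almost all of the time that the symbol is in the system and still approach the focusing bound. This holds for every source once $R$ exceeds both $H(X|Y)$ and $\frac12\log|\mathcal X|$. Near the conditional entropy, and under the hypotheses of Theorem 3, it holds if the side-information accounts for less than half of $H(X)$ and fails if it accounts for more.

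Several cases remain open. We have not found $E(R,\mu)$ at a fixed rate when $E_c(R,\mu)<E_{ei}(R)$, nor the constant in Theorem 3(b), nor the general behavior at $I(X;Y)=H(X|Y)$. Theorems 2 and 3 assume a common letter. Without one, (5) suggests that $\bar h$ should replace $H(X)$ in the threshold, but the converse is proved here only for a late decoder.

## Appendix A. Proof of Lemma 1

Choose the values of $f_q$ independently and uniformly. At most $2^{Nh_Q}$ sequences have joint type $Q$ with a given $\mathbf y$. So the size $M$ of the set in (8) is binomial, with mean at most $A=2^{N(h_Q-c(q))^+}\ge1$. Hence $\mathbb E\,2^M\le e^A$, and for $C\ge2$,
$$\Pr(M>CNA)\le(e\,2^{-CN})^A\le e\,2^{-CN}.$$
Since $c$ is bounded, there are $2^{O(N)}$ triples $(\mathbf y,Q,w)$, uniformly in $q$. For large enough $C$, the union bound is below 1 for every $N$. ∎

## Appendix B. Proof of Lemma 2

The laws $Q_i$ come from a fixed finite set, so a cheap law $\tilde P$ differs from the true law in $O(\Delta)$ positions. Under $\tilde P$, the log-likelihood ratio $\Lambda$ of $\tilde P$ to the true law is a sum of $O(\Delta)$ independent bounded terms, with mean at most $E'\Delta$. For $E'<E''<E$,
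$$\tilde P(\hat X_j\ne X_j)\le\tilde P(\Lambda>E''\Delta)+2^{E''\Delta}\Pr(\hat X_j\ne X_j).$$
The first term tends to zero by Chebyshev's inequality, and the second by Definition 2. Both bounds are uniform in $j$ and $\tilde P$. Fano's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 4

The proof combines a Shearer-type inequality with the telescoping behind the Csiszár sum identity [3].

Fix $k$, and write $J=J_k$ and $U=U_k$. The set $A\subseteq J$ of unerased positions is independent of $(Y_J,U)$. Since the $Y_i$ are independent, each fixed $A$ satisfies
$$I(Y_A;U)=\sum_{i\in A}I\big(Y_i;U,Y_{A\cap[1,i)}\big)\le\sum_{i\in A}I\big(Y_i;U,Y_{J\cap[1,i)}\big).$$
Averaging over $A$ gives
$$I(Z_J;U)\le(1-\theta)I(Y_J;U).$$

Now put $\Phi_k=I(B;Y_1^{kn},Z_{kn+1}^{t+\Delta})$ for $0\le k\le\Delta$. Both $Y_{J_k}$ and $Z_{J_k}$ are independent of $(Y_1^{(k-1)n},Z_{kn+1}^{t+\Delta})$. By the chain rule,
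$$\Phi_k-\Phi_{k-1}=I(Y_{J_k};U_k)-I(Z_{J_k};U_k)\ge\theta I(Y_{J_k};U_k).$$
Sum over $k$. Then use $\Phi_0\ge0$ and the data processing bound $\Phi_\Delta\le I(B;Y_1^{t+\Delta})$. ∎

## Appendix D. Proof of Theorem 3

Note that $v>0$ implies $h>0$.

**(a)** Here $\bar h=H(X)<2h<2R$. Every $Q$ in (4) has $H(q)>2h$, so
$$E_c(R,0)\ge\frac h{\log|\mathcal X|}\inf\{D(q\|p):H(q)\ge2h\}.$$
The right side is positive and does not depend on $R$, whereas $E_{ei}(R)\to0$ by (3). Apply Theorem 1 and (2).

**(b)** Take $Q(x,y)=p(x)\mathbf 1\{y=y_0\}$, for which $h_Q=H(X)$ and $g=I(X;Y)-R-\epsilon/\theta$. For small $\epsilon$ we may let $\theta\downarrow\epsilon/(I(X;Y)-R)$ in Theorem 2. With (2), this gives
$$E_r(R)\le E(R,0)\le\frac{\chi\,\epsilon^2}{(I(X;Y)-R)^2}.$$
Now use (3).

**(c)** The same $Q$ shows that $T<\infty$. The compact set $\{Q:h_Q\ge2h\}$ excludes $P$, so $T>0$.

For the upper bound, put $\theta=\epsilon^{1/2}\mu^{1/4}$. Since $\mu/\epsilon^2\to\infty$, both $\theta^2/\mu$ and $\epsilon/\theta$ tend to zero. Theorem 2, applied to any fixed $Q$ in the definition of $T$, then gives
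$$\limsup\frac{E(R,\mu)}\mu\le T.\tag{18}$$

For the lower bound, we claim that
$$\liminf\frac{E_c(R,\mu)}\mu\ge T\quad\text{whenever }\epsilon\to0\text{ and }\mu\to0\text{ with }\mu>0.\tag{19}$$
If not, there are $T'<T$, a sequence $(R_i,\mu_i)\to(h,0)$, and laws $Q_i$ with $h_{Q_i}>2R_i$ and
$$R_i\Big[\frac{D(q_i\|p)}{\mu_i}+D(Q_i\|P)\Big]\le T'(h_{Q_i}-2R_i).$$
Then $D(q_i\|p)\to0$. Any limit point $Q$ has $q=p$, $h_Q\ge2h$ and $hD(Q\|P)\le T'(h_Q-2h)$. As $Q\ne P$, the left side is positive, so $h_Q>2h$. This contradicts the definition of $T$ and proves (19).

For general $\mu$, apply (19) to $\min\{\mu,E_{ei}(R)/T\}$, which tends to zero, and use that $E_c$ is nondecreasing in $\mu$. Theorem 1 and (2) yield
$$E(R,\mu)\ge(1-o(1))\min\{E_{ei}(R),T\mu\}.$$
Together with (2), (3) and (18), this is the asserted equivalence.

Finally, fix $\eta\in(0,1)$ and let $\epsilon$ be small. At $\mu=(1+\eta)E_{ei}(R)/T$, (19) gives $E_c(R,\mu)\ge E_{ei}(R)$, so $E(R,\mu)=E_{ei}(R)$. At $\mu=(1-\eta)E_{ei}(R)/T$, (18) gives $E(R,\mu)<E_{ei}(R)$. Monotonicity in $\mu$ now gives $\mu^*\sim E_{ei}(R)/T\sim2h\epsilon/(vT)$. ∎
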